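# Covariance-Aware Lexicographic Bandits: Common Shocks and a Tight Factor-m Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies lexicographic bandits whose $m$ objectives have correlated noise. The best known regret for a linear or generalized linear objective is of order $d\sqrt{\mathcal V_T}$, where $d$ is the arm dimension and $\mathcal V_T$ is the total noise variance. We ask how far the other objectives can lower this rate when their parameters are also unknown. We consider noise made of an idiosyncratic part of scale $\eta_t$ and a few common shocks of scale $\sigma_t$, with observed loadings that fluctuate over time. For linear rewards, we give an online algorithm whose regret has leading term $\widetilde O\big(d\sqrt{\sum_t(\eta_t^2+\sigma_t^2/m^2)}\big)$, times the usual priority factor. This holds even if each arm set is chosen after its loadings are drawn. We prove a matching lower bound for $m\le d$. We also show that the gain can vanish for a link function whose derivative lies in $[1/2,1]$. Under correlated noise, well-conditioned generalized linear bandits can therefore be harder than linear bandits by a factor of $m$, up to logarithms.

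## 1 Introduction

In a multi-objective bandit, each action returns a vector of rewards (Drugan & Nowe, 2013). When the objectives have different priorities, these vectors are compared lexicographically (Hüyük & Tekin, 2021; Xue et al., 2024). Anonymous (2026) recently gave this problem variance-aware guarantees. Their algorithm VA-LGLB has regret $\widetilde O(\Lambda_i d(\sqrt{\mathcal V^i_T}+1))$ on objective $i$. Here $\Lambda_i$ is a priority factor, and $\mathcal V_T^i$ sums, over rounds, the largest variance among objectives $1,\dots,i$. The rate is the same for stochastic linear bandits (SLB) and generalized linear bandits (GLB). With one objective, it is nearly optimal for every variance sequence of sufficiently large total (He & Gu, 2025).

These guarantees use only the diagonal of the noise covariance. Yet the rewards of one action often share a source of randomness, as when a traffic burst disturbs every performance metric of a server. Subtracting one reward from another removes the shared noise, but it also introduces the second objective's unknown parameter. For a constant covariance the two effects cancel: joint least squares equals objective-wise least squares (Zellner, 1962). For a changing covariance they need not cancel, although the arm sets can react to each change. This leads to our question:

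*How much regret can one objective save by observing the others, when their noise is correlated and all their parameters are unknown?*

Table 1: Leading regret terms for constant noise scales $\sigma$ and $\eta$.

| Result | Noise across objectives | Model | Regret |
|---|---|---|---|
| Anonymous (2026) | any bounded noise | GLB | $\widetilde O(\Lambda_i d(\eta+\sigma)\sqrt T)$ |
| Theorem 3 | independent, or constant covariance | SLB | $\Omega(d(\eta+\sigma)\sqrt T)$ |
| **Theorem 2** | fluctuating loadings | SLB | $\widetilde O(\Lambda_i d(\eta+\sigma/m)\sqrt T)$ |
| Corollary 1 | fluctuating loadings, $m\le d$ | SLB | $\Omega(d(\eta+\sigma/m)\sqrt T)$ |
| Theorem 4 | fluctuating loadings, $\eta=0$ | GLB | $\Omega((d-m)\sigma\sqrt T)$ |

Table 1 displays the answer, and Appendix A reviews further related work. We make three contributions.

- We design CA-LLB, an algorithm whose regret discounts the common variance by $m^2$. The analysis rests on a new potential argument for the partial trace of the inverse design matrix.
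- We show that the resulting factor $m$ in regret is optimal, and that other covariance structures cannot give more.
- We separate GLB from SLB. For $d=2m$ and a single common shock, the regret is $\widetilde O(\sqrt T+d^2)$ with the identity link, but $\Omega(d\sqrt T)$ with a link of condition number two.

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator norm is $\|\cdot\|_{\rm op}$, the Kronecker product is $\otimes$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

There are $T\ge2$ rounds. In round $t$ the learner sees a *context*, which consists of a finite arm set $\mathcal A_t\subset\mathbb R^d$ of any size, scales $\sigma_t,\eta_t\ge0$, and a loading matrix $G_t\in[-1,1]^{m\times r}$. It plays $x_t\in\mathcal A_t$ and observes $y_t\in\mathbb R^m$, where
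$$y_t^i=x_t^\top\theta^i+\epsilon_t^i,\qquad \epsilon_t=\sigma_tG_t\zeta_t+\eta_t\xi_t .$$
The vector $\zeta_t\in\mathbb R^r$ holds the common shocks, and $\xi_t\in\mathbb R^m$ is the idiosyncratic noise. We set $\Sigma_t=\sigma_t^2G_tG_t^\top+\eta_t^2I$. The fixed unknown parameters $\theta^1,\dots,\theta^m$ are stacked into $\theta\in\mathbb R^{md}$.

**Definition 1 (Optimal arm and regret).** Let $x_t^*$ maximize $(x^\top\theta^1,\dots,x^\top\theta^m)$ over $\mathcal A_t$ in lexicographic order. The gaps and regrets are
$$\Delta_t^i(x)=(x_t^*-x)^\top\theta^i,\qquad R^i(T)=\sum_{t=1}^T\Delta^i_t(x_t).$$

**Assumption 1.** All arms and all $\theta^i$ have norm at most one.

**Assumption 2.** The vectors $(\zeta_t,\xi_t)$ are independent across rounds and satisfy $\mathbb E\exp\langle u,(\zeta_t,\xi_t)\rangle\le\exp(\|u\|^2/2)$ for all $u$. The context sequence is independent of these vectors and does not react to the learner's actions.

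**Assumption 3.** Given the earlier contexts, the entries of $G_t$ are independent and have variance at least $\rho^2>0$.

**Assumption 4.** For a known $\lambda\ge0$, we have $-\Delta_t^i(x)\le\lambda\max_{j<i}\Delta_t^j(x)$ for all $t$, $x\in\mathcal A_t$ and $i\ge2$.

Assumption 4 is the trade-off condition of Anonymous (2026), and we put $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$. Assumption 3 lets the mean loadings drift arbitrarily. It places no restriction on $\mathcal A_t$, which may depend on $G_t$. The notation $\widetilde O$ hides polynomial factors in $r$, $1/\rho$ and $\ln(mdT/\delta)$, where $\delta$ is the failure probability.

## 3 Algorithm

We now describe Covariance-Aware Lexicographic Linear Bandits (CA-LLB).

**Structural Overview.** CA-LLB uses the stages of Auer (2002) and the lexicographic filter of Anonymous (2026). It differs from these methods in its estimator and its confidence width. Define the logarithmic quantities
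$$\ell=\ln\frac{12r^2m^2dT^2}{\delta},\qquad \nu=\frac{16r^2}{\rho^4},\qquad m_0=256\nu\ell,\qquad K=3\nu m_0\ell,$$
and set
$$S=\lceil\log_2T\rceil,\qquad q=1+\lceil\log_2m\rceil,\qquad \beta=4(q+2)\sqrt{\nu K\ell d/m}.$$

If $m\ge m_0$, let $N_t$ be the orthogonal projector onto the range of $G_t$, and let $\bar\sigma_t^2=1/T+\eta_t^2+r\sigma_t^2/m^2$. If $m<m_0$, then $m$ is itself logarithmic, and we take $N_t=0$ and $\bar\sigma_t^2=1/T+\eta_t^2+rm\sigma_t^2$. Put
$$Q_t=I-N_t,\qquad P_t(\gamma)=Q_t+\gamma N_t.$$
Since $\|G_t\|^2\le mr$, in both cases
$$\Sigma_t\preceq\bar\sigma_t^2P_t(m^{-3})^{-1},\qquad \operatorname{tr}Q_t\ge m/2.\tag{1}$$

**Model Update.** Let $\Psi_{t,s}$ be the set of rounds before $t$ that were stored in stage $s$, and let $\omega_\tau$ be the weight of round $\tau$. Define
$$V_{t,s}(\gamma)=m^{-2}I_{md}+\sum_{\tau\in\Psi_{t,s}}\omega_\tau^2P_\tau(\gamma)\otimes x_\tau x_\tau^\top,\qquad V_{t,s}=V_{t,s}(m^{-3}).$$
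The estimator and the width are
$$\hat\theta_{t,s}=V_{t,s}^{-1}\sum_{\tau\in\Psi_{t,s}}\omega_\tau^2\big(P_\tau(m^{-3})y_\tau\big)\otimes x_\tau,\qquad 
h_{t,s}(x)^2=\operatorname{tr}\big[V_{t,s}^{-1}\big(P_t(1/m)\otimes xx^\top\big)\big].$$
Both are computed from running sums, so past observations need not be kept.

**Algorithm 1 (CA-LLB).** In round $t$, set $\mathcal A_{t,1}=\mathcal A_t$. For $s=1,\dots,S$:

- **Case 1.** If some $x\in\mathcal A_{t,s}$ has $\beta h_{t,s}(x)>2^{-s}$, play an arm $x_t\in\mathcal A_{t,s}$ maximizing $h_{t,s}$. Store the round in stage $s$ with weight $\omega_t=1/\max\{\bar\sigma_t,h_{t,s}(x_t)\}$, and end the round.
- **Case 2.** Otherwise set $\mathcal A_{t,s+1}=\mathcal B^m$, where $\mathcal B^0=\mathcal A_{t,s}$ and
$$\mathcal B^i=\Big\{x\in\mathcal B^{i-1}:\ \max_{x'\in\mathcal B^{i-1}}(x'-x)^\top\hat\theta^i_{t,s}\le(4\Lambda_i-2)2^{-s}\Big\}.$$

If all stages are passed, play an arm of $\mathcal A_{t,S+1}$ and discard the observation. Ties are broken by a fixed rule.

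**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, for all $t\in[T]$, $s\in[S]$, $i\in[m]$ and $x\in\mathbb R^d$,*
$$|x^\top(\hat\theta_{t,s}^i-\theta^i)|\le\beta h_{t,s}(x)\qquad\text{and}\qquad\sum_{\tau\in\Psi_{T+1,s}}\omega_\tau^2h_{\tau,s}(x_\tau)^2\le2Kmd .$$

These two inequalities yield our main result.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-\delta$, CA-LLB satisfies, for every $i\in[m]$,*
$$R^i(T)\le\widetilde O\left(\Lambda_i\,d\sqrt{1+\mathcal V_T^{\rm eff}}+md\right),\qquad \mathcal V_T^{\rm eff}=\sum_{t=1}^T\Big(\eta_t^2+\frac{\sigma_t^2}{m^2}\Big).$$

**Remark 1.** An estimation error stays hidden behind the common shock only if the errors of the $m$ predicted rewards line up with the loadings. Informally, keeping them lined up as the loadings fluctuate uses about $m$ arm coordinates per hidden scalar. Only about $d/m$ scalars can therefore stay hidden. Lemmas 1 and 2 make this count precise.

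**Remark 2.** The comparison with VA-LGLB involves different assumptions. That algorithm needs no knowledge of the variances, permits adaptive arm sets, and has an additive term of order $\Lambda_i d$ rather than $md$. Theorem 3 shows that revealed variances and non-adaptive arm sets alone do not improve its leading term. The gain is due to the correlations. Our constants are large, so the improvement is asymptotic in $m$.

## 4 Lower Bounds

In this section the noise is Gaussian. The first bound allows any covariance sequence $(\Sigma_t)$, deterministic or random, that is drawn before play and shown to the learner.

**Theorem 3.** *Let the entries of every $\Sigma_t$ lie in $[0,1]$, and fix $i\in[m]$. Suppose that all the columns $\Sigma_te_i$ lie in a fixed subspace of dimension $n\le d$. Suppose also that $v\le\sum_t\Sigma_t^{ii}\le4v$ for a constant $v\ge md^2$. Then every learner has a linear instance, satisfying Assumptions 1 and 4 with $\lambda=0$, on which*
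$$\mathbb ER^i(T)\ge\lfloor d/n\rfloor\sqrt v/8 .$$
*For $i=1$, entries in $[-1,1]$ are allowed if $\lambda=0$ is replaced by any $\lambda$ with $|\Sigma_t^{a1}|\le\lambda\Sigma_t^{11}$ for all $a,t$.*

Diagonal and constant covariances have $n=1$, so they give no gain. When $m\le d$ one can always take $n=m$, so the gain is at most of order $m$.

**Corollary 1.** *Fix any law of loadings in $[1/2,1]$ that satisfies Assumption 3, and deterministic scales with $r\sigma_t^2+\eta_t^2\le1$. Let $m\le d$ and $\mathcal V_T^{\rm eff}\ge8d^2$. Then the minimax expected regret on each objective $i$ lies between*
$$\tfrac1{46}\,d\sqrt{\mathcal V_T^{\rm eff}}\qquad\text{and}\qquad\widetilde O\Big(\Lambda_i\,d\sqrt{\mathcal V_T^{\rm eff}}\Big).$$

The bounds match up to logarithms on the first objective for every $\lambda$. They match on all objectives for any fixed $\lambda<1$.

Finally, consider generalized linear rewards $y_t^i=\mu(x_t^\top\theta^i)+\epsilon_t^i$, with gaps measured after applying the known link $\mu$.

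**Theorem 4.** *Let $d>m$, $r=1$ and $\eta_t=0$, and let the loadings be independent and uniform on $\{1/2,1\}$. Let $\sigma_t\in[0,1]$ be deterministic with $\sum_t\sigma_t^2\ge4md^2$. There is a continuously differentiable link $\mu$, depending only on $m$, with $1/2\le\dot\mu\le1$ and the following property. For each $i$, every learner has an instance, satisfying Assumptions 1–4 with $\lambda=0$, on which*
$$\mathbb ER^i(T)\ge\frac{d-m}{16}\sqrt{\sum\nolimits_t\sigma_t^2}.$$

**Remark 3.** With the same noise and the identity link, Theorem 2 gives $\widetilde O\big((d/m)\sqrt{\sum_t\sigma_t^2}+md\big)$. The difference arises because the slopes of a nonlinear link can imitate the loadings. Hiding an error then takes $m$ coordinates in total, instead of $m$ per scalar.

## 5 Conclusion and Future Work

With fluctuating loadings, a lexicographic linear bandit pays for idiosyncratic variance in full and for common variance at a discount of $m^2$. This discount is optimal, and a mildly nonlinear link can remove it. It remains open whether the same rate is attainable when the scales $\sigma_t,\eta_t$ are hidden, or when the arm sets react to past rewards. We also have not determined the sharp dependence on $r$ and $\rho$.

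## A Related Work

**Variance-aware Bandits.** Zhou & Gu (2022) obtained the rate $\widetilde O(d\sqrt{\mathcal V_T}+d)$ with revealed variances, and Zhao et al. (2023) obtained it with hidden ones. Our rule for capping a sample's weight by its uncertainty comes from these works. He & Gu (2025) proved a nearly matching lower bound for general variance sequences, and Theorem 3 is a vector-valued counterpart of their bound for prefixed sequences. Zhao et al. (2026) improve on total-variance bounds for simple regret on a fixed arm set.

**Correlated Feedback.** Verma & Hanawal (2021) and Verma et al. (2023) reduce regret with control variates. The latter work is the closest to our question. It takes the auxiliary mean functions to be known, or estimated from historical or additional samples. In our setting all $m$ mean functions are learned from the same pulls, which is what limits the gain to $m$.

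**Multi-objective Bandits.** The factor $\Lambda_i$ and priority-dependent elimination appear in Xue et al. (2024; 2025). Anonymous (2026) combined them with variance adaptation. Elahi et al. (2026) study a Bayesian multi-objective model with an unknown covariance that is fixed over time.

## B Proof of Theorem 1

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). Let $X_a$ be independent, centered, symmetric $n\times n$ matrices with $X_a^2\preceq A_a^2$ for fixed symmetric $A_a$. Then, for $u\ge0$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_aX_a\Big)\ge u\Big)\le n\exp\Big(-\frac{u^2}{8\|\sum_aA_a^2\|_{\rm op}}\Big).$$

Let $E_a=e_a\otimes I_d$. For a positive definite $\Gamma\in\mathbb R^{md\times md}$, define its partial trace $H$ and an associated matrix $U$ by
$$H(\Gamma)=\sum_{a=1}^mE_a^\top\Gamma E_a,\qquad U(\Gamma)=\Gamma^{1/2}\big(I_m\otimes H(\Gamma)^{-1}\big)\Gamma^{1/2}.$$
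The first lemma holds for all arms at once. This is why the arm set may depend on the loadings.

**Lemma 1.** *Let $m\ge m_0$, fix $\Gamma\succ0$, and write $U=U(\Gamma)$. Let $G\in[-1,1]^{m\times r}$ have independent entries of variance at least $\rho^2$. Let $N$ project onto its range, and let $Q=I-N$. With probability at least $1-4r^2md\,e^{-\ell}$, both of the following hold.*

*(a) $N^{ii}\le\nu/m$ for all $i$.*

*(b) For every $x\in\mathbb R^d$, the matrix $F=\Gamma^{1/2}(I_m\otimes x)$ satisfies*
$$\|FN\|^2\le4\nu\|FQ\|^2+\frac{\nu m_0}{m}\|U^{1/2}FN\|^2 .$$

**Proof.** Let $Z=G-\mathbb EG$. Then $\|G\|\le\sqrt{mr}$ and $\|Z\|\le2\sqrt{mr}$.

*Step 1: the loadings are well conditioned.* Each entry of $G^\top Z$ is a sum of $m$ independent terms in $[-2,2]$. The mean of $G^\top Z$ is diagonal, with diagonal entries at least $\rho^2m$. By Hoeffding's inequality, all entries are within $\rho^2m/(2r)$ of their means, except with probability $2r^2\exp(-\rho^4m/(32r^2))\le2r^2e^{-\ell}$. On this event,
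$$u^\top G^\top Zu\ge\tfrac12\rho^2m\|u\|^2\qquad\text{for all }u\in\mathbb R^r.\tag{2}$$
The left side is at most $2\sqrt{mr}\,\|u\|\|Gu\|$. Hence
$$(mr/\nu)I\preceq G^\top G\preceq mrI.\tag{3}$$
Since $N=G(G^\top G)^{-1}G^\top$ and each row of $G$ has squared norm at most $r$, part (a) follows.

*Step 2: a bound uniform in $x$.* Write $H=H(\Gamma)$ and $J_a=\Gamma^{1/2}E_aH^{-1/2}$. Then $\sum_aJ_a^\top J_a=I_d$ and $\sum_aJ_aJ_a^\top=U$. The matrices $L_a=(I+U)^{-1/2}J_a$ therefore satisfy
$$\sum_aL_a^\top L_a\preceq I,\qquad\sum_aL_aL_a^\top\preceq I.$$
For each $l\in[r]$, apply matrix Hoeffding to $X_a=Z^{al}\left(\begin{smallmatrix}0&L_a\\L_a^\top&0\end{smallmatrix}\right)$, using $|Z^{al}|\le2$. Except with probability $2rmd\,e^{-\ell}$, we get $\|\sum_aZ^{al}L_a\|_{\rm op}^2\le32\ell$ for all $l$. Now $Fe_a=J_aH^{1/2}x$ and $\|H^{1/2}x\|=\|F\|$. So, for every $x$,
$$\|(I+U)^{-1/2}FZ\|^2\le32r\ell\|F\|^2.\tag{4}$$

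*Step 3: proof of (b).* We may assume $\|FN\|^2>4\nu\|FQ\|^2$. Put $\Phi=FG(G^\top G)^{-1}$, so that $FN=\Phi G^\top\ne0$. Then
$$\|FQ\|\le\frac{\rho^2}{8r}\sqrt{mr}\,\|\Phi\|,\qquad\|F\|\le2\sqrt{mr}\,\|\Phi\|.$$
Using $F=\Phi G^\top+FQ$ and (2), we obtain
$$\operatorname{tr}(\Phi^\top FZ)\ge\tfrac12\rho^2m\|\Phi\|^2-2\sqrt{mr}\,\|\Phi\|\|FQ\|\ge\tfrac14\rho^2m\|\Phi\|^2.$$
On the other hand, (4) and the Cauchy–Schwarz inequality give
$$\big(\operatorname{tr}(\Phi^\top FZ)\big)^2\le128r^2m\ell\,\|\Phi\|^2\big(\|\Phi\|^2+\|U^{1/2}\Phi\|^2\big).$$
Together these yield $\|\Phi\|^2\le\frac{m_0}{2m}(\|\Phi\|^2+\|U^{1/2}\Phi\|^2)$. As $m\ge m_0$, it follows that $\|\Phi\|^2\le\frac{m_0}m\|U^{1/2}\Phi\|^2$. Finally, (3) gives $\|FN\|^2\le mr\|\Phi\|^2$ and $\|U^{1/2}FN\|^2\ge(mr/\nu)\|U^{1/2}\Phi\|^2$. This proves (b). □

Let $\mathcal E$ be the event that (a) and (b) hold for $N=N_t$ and $\Gamma=V_{t,s}(\gamma)^{-1}$, for all $t\in[T]$, $s\in[S]$ and $\gamma\in\{m^{-3},m^{-2}\}$. These matrices $\Gamma$ are determined by earlier contexts and noise. By Assumptions 2 and 3, Lemma 1 applies conditionally on that history. Hence
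$$\Pr(\mathcal E^c)\le8r^2mdT^2e^{-\ell}\le2\delta/3.$$
If $m<m_0$, then $N_t=0$ and $\mathcal E$ holds trivially.

The next lemma uses two potentials. The first is the usual elliptical potential (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), in dimension $md$. The second is the log-determinant of the partial trace, in dimension $d$.

**Lemma 2.** *Fix $s$ and $\gamma\in\{m^{-3},m^{-2}\}$. For $t\in\Psi_{T+1,s}$, let $F_t=\omega_tV_{t,s}(\gamma)^{-1/2}(I_m\otimes x_t)$. On $\mathcal E$, with sums over $\Psi_{T+1,s}$,*
$$\sum_t\|F_tQ_t\|^2\le2md\ell,\qquad\gamma\sum_t\|F_tN_t\|^2\le\frac{Kd}m .$$

**Proof.** Write $\Gamma_t=V_{t,s}(\gamma)^{-1}$, $H_t=H(\Gamma_t)$, $U_t=U(\Gamma_t)$ and $A_t=F_tP_t(\gamma)F_t^\top$. Since $V_{t,s}(\gamma)\succeq V_{t,s}$ and $P_t(\gamma)\preceq P_t(1/m)$, we have $\operatorname{tr}A_t\le\omega_t^2h_{t,s}(x_t)^2\le1$. Hence
$$\Gamma_{t+1}=\Gamma_t^{1/2}(I+A_t)^{-1}\Gamma_t^{1/2}\preceq\Gamma_t-\tfrac12\Gamma_t^{1/2}A_t\Gamma_t^{1/2}.\tag{5}$$
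As $\omega_t^2\le T$, we also have $\Gamma_{T+1}\succeq\Gamma_1/(1+m^2T^2)\succeq e^{-\ell}\Gamma_1$. Taking partial traces gives $H_{T+1}\succeq e^{-\ell}H_1$.

For the first potential,
$$\ln\det\Gamma_t-\ln\det\Gamma_{t+1}=\ln\det(I+A_t)\ge\tfrac12\operatorname{tr}A_t\ge\tfrac12\|F_tQ_t\|^2.$$
The left side sums to at most $md\ell$, which proves the first claim.

For the second potential, the inequality $-\ln u\ge1-u$ and (5) give
$$\begin{aligned}\ln\det H_t-\ln\det H_{t+1}&\ge\operatorname{tr}\big[H_t^{-1}(H_t-H_{t+1})\big]=\operatorname{tr}\big[(I_m\otimes H_t^{-1})(\Gamma_t-\Gamma_{t+1})\big]\\&\ge\tfrac12\operatorname{tr}(U_tA_t)\ge\tfrac\gamma2\|U_t^{1/2}F_tN_t\|^2.\end{aligned}$$
The left side sums to at most $d\ell$. Apply Lemma 1(b) with $x=\omega_tx_t$ and sum over $t$. Since $\gamma\le m^{-2}$,
$$\gamma\sum_t\|F_tN_t\|^2\le8\nu\gamma md\ell+\frac{2\nu m_0d\ell}m\le\frac{Kd}m.\qquad\square$$

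**Proof of Theorem 1.** Lemma 2 with $\gamma=m^{-3}$ gives the second claim:
$$\sum_t\omega_t^2h_{t,s}(x_t)^2=\sum_t\Big(\|F_tQ_t\|^2+\frac1m\|F_tN_t\|^2\Big)\le2md\ell+Kmd\le2Kmd.$$

For the first claim, fix $t$ and $s$, and write $V=V_{t,s}$ and $h=h_{t,s}(x)$. All sums over $\tau$ run over $\Psi_{t,s}$. We have
$$\hat\theta_{t,s}-\theta=V^{-1}(M-m^{-2}\theta),\qquad M=\sum_\tau\omega_\tau^2\big(P_\tau(m^{-3})\epsilon_\tau\big)\otimes x_\tau.$$

*Step 1: concentration.* We use the independence argument of Auer (2002). Give each pair (round, stage) its own independent copy of $(\zeta,\xi)$, and use the copy of the stage in which the round is stored. That stage is chosen before the reward is drawn, so the law of the process is unchanged.

The decision to store a round in stage $s$, its arm and its weight depend only on the context, the design matrices of stages up to $s$, and the estimators of stages below $s$. By induction over rounds, the design of stage $s$ is a function of the contexts and the noise copies of stages below $s$. Conditionally on these, (1) and $\omega_\tau\bar\sigma_\tau\le1$ give
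$$\mathbb E\exp(u^\top M)\le\exp(\|u\|_V^2/2)\qquad\text{for all }u.$$

Let $D\succeq0$ be determined by the design. Write $D=\sum_{l=1}^{md}u_lu_l^\top$ and apply the sub-Gaussian tail bound to each $u_l^\top M$. Except with probability $2md\,e^{-\ell}$,
$$\|M\|_D^2\le2\ell\operatorname{tr}(DV).\tag{6}$$

*Step 2: a chain of noise levels.* Let $\gamma_0=m^{-3}$ and $\gamma_j=2^{j-1}m^{-2}$ for $j\in[q]$, so that $1\le m\gamma_q\le2$. For the rest of the proof, let $\Gamma_j=V_{t,s}(\gamma_j)^{-1}$, and define
$$D_j=\Gamma_{j-1}-\Gamma_j\succeq0,\qquad D^{(i)}=\Gamma_qE_i(E_i^\top\Gamma_qE_i)^{-1}E_i^\top\Gamma_q.$$
We require (6) for these $q+m\le2m$ matrices, for all $t$ and $s$. This fails with probability at most $4m^2dT^2e^{-\ell}\le\delta/3$. From now on, assume that it holds and that $\mathcal E$ holds.

Let $B=\sum_\tau\omega_\tau^2N_\tau\otimes x_\tau x_\tau^\top$. Since $\Gamma_1\preceq V_{\tau,s}(m^{-2})^{-1}$ for $\tau<t$, Lemma 2 with $\gamma=m^{-2}$ gives $\operatorname{tr}(\Gamma_1B)\le Kmd$. Using $V\preceq\Gamma_j^{-1}$ for every $j$, we get
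$$\operatorname{tr}(D_jV)\le\operatorname{tr}(D_j\Gamma_{j-1}^{-1})=(\gamma_j-\gamma_{j-1})\operatorname{tr}(\Gamma_jB)\le\gamma_jKmd,\qquad\operatorname{tr}(D^{(i)}V)\le d.\tag{7}$$

*Step 3: the uncertainty at each level.* Fix $i$ and $x$, and let $f=e_i\otimes x$ and $F=\Gamma_0^{1/2}(I_m\otimes x)$. By Lemma 1(a),
$$\|f\|_{\Gamma_0}^2=\|Fe_i\|^2\le2\|FQ_t\|^2+2N_t^{ii}\|FN_t\|^2\le2\nu h^2.\tag{8}$$

Let $C=m^{-2}I_d+\sum_\tau\omega_\tau^2x_\tau x_\tau^\top$. From $V\preceq I_m\otimes C$ and (1), we get $h^2\ge\frac m2\|x\|_{C^{-1}}^2$.

Put $c_j=1+\nu/(m\gamma_j)$. Lemma 1(a) gives $e_i^\top P_\tau(\gamma_j)^{-1}e_i\le c_j$, and hence $P_\tau(\gamma_j)\succeq e_ie_i^\top/c_j$. So $\Gamma_j^{-1}$ dominates a positive definite block-diagonal matrix whose $i$-th block is $C/c_j$. Therefore
$$\|f\|_{\Gamma_j}^2\le c_j\|x\|_{C^{-1}}^2\le2c_jh^2/m.\tag{9}$$

*Step 4: summing the chain.* The prediction error is
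$$x^\top(\hat\theta_{t,s}^i-\theta^i)=-m^{-2}f^\top\Gamma_0\theta+\sum_{j=1}^qf^\top D_jM+f^\top\Gamma_qM.$$
We bound the square of each term by Cauchy–Schwarz, using (6)–(9) and $D_j\preceq\Gamma_{j-1}$.

- Since $\Gamma_0\preceq m^2I$ and $\|\theta\|^2\le m$, the first term has square at most $2\nu h^2/m$.
- For $j=1$, the square is at most $2\nu h^2\cdot2\ell Kd/m$.
- For $j\ge2$, it is at most $(2c_{j-1}h^2/m)\cdot2\ell\gamma_jKmd=4(m\gamma_j+2\nu)K\ell dh^2/m$.
- For the last term, it is at most $\|f\|_{\Gamma_q}^2\|M\|_{D^{(i)}}^2\le4(1+\nu)\ell dh^2/m$.

Each of the $q+2$ squares is at most $16\nu K\ell dh^2/m$. The error is therefore at most $\beta h$ in absolute value. □

## C Proof of Theorem 2

The following is Lemma 5 of Anonymous (2026). We include its short proof.

**Lemma 3.** *Suppose that $x_t^*\in\mathcal A_{t,s}$ and that all reward estimates on $\mathcal A_{t,s}$ have error at most $2^{-s}$. Then Case 2 keeps $x_t^*$, and every arm it keeps has $\Delta_t^i(x)\le4\Lambda_i2^{-s}$ for all $i$.*

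**Proof.** We use induction on $i$, with $\Lambda_0=0$. Every $x\in\mathcal B^{i-1}$ satisfies
$$-\Delta_t^i(x)\le4\lambda\Lambda_{i-1}2^{-s}=(4\Lambda_i-4)2^{-s}.$$
This follows from optimality if $i=1$, and from Assumption 4 and the induction hypothesis otherwise. The estimated advantage of $x$ over $x_t^*$ is thus at most $(4\Lambda_i-2)2^{-s}$, so $x_t^*\in\mathcal B^i$. Every $x\in\mathcal B^i$ has estimated gap to $x_t^*$ at most $(4\Lambda_i-2)2^{-s}$, and hence true gap at most $4\Lambda_i2^{-s}$. □

**Proof of Theorem 2.** On the event of Theorem 1, Lemma 3 applies whenever Case 2 is executed. We split the rounds into three groups.

*Rounds that pass all stages* cost at most $4\Lambda_i2^{-S}T\le4\Lambda_i$ in total.

*Stored rounds with $h_{t,s}(x_t)>\bar\sigma_t$* have $\omega_th_{t,s}(x_t)=1$. By Theorem 1 there are at most $2Kmd$ of them per stage, and each costs at most $2$.

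*Every other stored round* has $\omega_t=1/\bar\sigma_t$. If it is stored in stage $s$, then
$$\Delta_t^i(x_t)\le8\Lambda_i2^{-s}\le8\Lambda_i\beta\,\bar\sigma_t\cdot\omega_th_{t,s}(x_t).$$
The first inequality is Lemma 3 at stage $s-1$, and is trivial for $s=1$. The second is the condition of Case 1.

Summing the three groups, with Cauchy–Schwarz and Theorem 1 for the last, gives
$$R^i(T)\le4\Lambda_i+4KSmd+8\Lambda_i\beta\sqrt{2KSmd}\,\Big(\sum_t\bar\sigma_t^2\Big)^{1/2}.$$
Finally, $\beta\sqrt{md}=\widetilde O(d)$ and $\sum_t\bar\sigma_t^2\le1+rm_0^3\,\mathcal V_T^{\rm eff}$. □

## D Proofs of the Lower Bounds

All three results reduce to a weighted form of the standard hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24).

**Lemma 4.** *Let $a_t,b_t\in\mathbb R^m$ be determined by the contexts. Suppose that $b_t^i\ge0$, that $b_tb_t^\top\preceq b_t^i\Sigma_t$, and that $v\le\sum_tb_t^i\le4v$ for a constant $v>0$. Consider instances indexed by $u\in\{\pm1\}^k$ that share their contexts, with arms indexed by $z\in\{\pm1\}^k$. Suppose that arm $z$ has mean reward vector*
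$$a_t+b_t\,\frac{u^\top z}{4\sqrt v}$$
*and that $z=u$ is lexicographically optimal. Then every learner has $\mathbb ER^i(T)\ge k\sqrt v/8$ for some $u$.*

**Proof.** Condition on the contexts. The matrix inequality implies that $b_t$ lies in the range of $\Sigma_t$ and that $b_t^\top\Sigma_t^+b_t\le b_t^i$, where $\Sigma_t^+$ is the pseudoinverse. Flipping one coordinate of $u$ shifts each mean by $\pm b_t/(2\sqrt v)$. The KL divergence between the two laws of the history is thus at most $\sum_tb_t^i/(8v)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $u$, each coordinate of the played index is therefore wrong with probability at least $1/4$ in every round. A wrong coordinate costs $b_t^i/(2\sqrt v)$. Summing over rounds and coordinates gives an average regret of at least $k\sqrt v/8$. Averaging over the contexts completes the proof. □

If $b_t$ has nonnegative entries, then $z=u$ maximizes every objective, and Assumption 4 holds with $\lambda=0$.

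**Proof of Theorem 3.** Let $k=\lfloor d/n\rfloor$ and $b_t=\Sigma_te_i$. Cauchy–Schwarz gives $b_tb_t^\top\preceq b_t^i\Sigma_t$. Let the columns of $O\in\mathbb R^{m\times n}$ be an orthonormal basis of the given subspace. Define, padding with zeros,
$$x_t(z)=\frac{(O^\top b_t)\otimes z}{\sqrt{mk}},\qquad\theta^a=\frac{\sqrt{mk}}{4\sqrt v}\,(O^\top e_a)\otimes u.$$
These vectors have norm at most one, because $\|b_t\|\le\sqrt m$ and $v\ge mk^2$. They satisfy $x_t(z)^\top\theta^a=b_t^a\,u^\top z/(4\sqrt v)$, so Lemma 4 applies.

For signed entries and $i=1$, either $b_t^1>0$ or $b_t=0$, so $z=u$ is still optimal. Assumption 4 then follows from $|b_t^a|\le\lambda b_t^1$. □

**Proof of Corollary 1.** The upper bound is Theorem 2 with $\delta=1/T$, since $md\le d^2\le d\sqrt{\mathcal V_T^{\rm eff}}$.

For the lower bound, first suppose that $v=\sum_t\eta_t^2$ is at least $\mathcal V_T^{\rm eff}/2$. Take $k=d$, arms $\eta_t^2z/\sqrt d$, the parameter $\theta^i=\sqrt d\,u/(4\sqrt v)$, and $\theta^a=0$ for $a\ne i$. Lemma 4 with $b_t=\eta_t^2e_i$ gives regret at least $d\sqrt v/8$.

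Otherwise take $v=\frac14\sum_t(r\sigma_t^2+\eta_t^2)\ge m^2\mathcal V_T^{\rm eff}/8$. Theorem 3 applies with $n=m$ and gives regret at least $d\sqrt v/(16m)$. In both cases the bound is at least $d\sqrt{\mathcal V_T^{\rm eff}}/46$. □

**Proof of Theorem 4.** Let $c=1/(4\sqrt m)$. Set $\mu(w)=w/2$ for $w\le-c$ and $\mu(w)=w$ for $w\ge c$. On $[-c,c]$, let $\dot\mu$ rise linearly from $1/2$ to $1$. Its integral there is $3c/2$, so the two pieces join.

Let $k=d-m$ and $v=\frac14\sum_t\sigma_t^2\ge md^2$. Define $o_t\in\{\pm1\}^m$ by $o_t^a=1$ exactly when $G_t^a=1$. Take
$$x_t(z)=\frac1{\sqrt2}\Big(\frac{o_t}{\sqrt m},\ \frac{\sigma_t^2z}{\sqrt k}\Big),\qquad\theta^a=\frac1{\sqrt2}\Big(e_a,\ \frac{\sqrt k\,u}{4\sqrt v}\Big).$$
These vectors have norm at most one, and
$$x_t(z)^\top\theta^a=2c\,o_t^a+\frac{\sigma_t^2}2\cdot\frac{u^\top z}{4\sqrt v}.$$
The second term has magnitude at most $k/(8\sqrt v)<c$. The argument of $\mu$ thus lies on the linear piece of slope $G_t^a$.

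The mean reward vector therefore has the form required by Lemma 4, with $a_t^j=2c\,o_t^jG_t^j$ and $b_t=\sigma_t^2G_t/2$. Since $G_t^i\in\{1/2,1\}$, we have $b_tb_t^\top\preceq b_t^i\Sigma_t$ and $v\le\sum_tb_t^i\le2v$. Lemma 4 gives
$$\mathbb ER^i(T)\ge\frac{k\sqrt v}8=\frac{d-m}{16}\sqrt{\sum\nolimits_t\sigma_t^2}.\qquad\square$$
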